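# Pure-Strategy Nash Equilibria in Multi-Party Policy Competition: Existence, a Nearly Linear-Time Algorithm, and Hardness Beyond the Euclidean Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Lu, Chen and Hung introduced a game in which two parties propose policies from the Euclidean unit ball, voters value policies by inner products, and each party maximizes the expected utility of its supporters. They left open the case of three or more parties. We settle existence and computation for any number $m$ of parties and any number $k$ of issues under softmax winning probabilities. A pure-strategy Nash equilibrium (PSNE) exists on every compact convex policy domain. On the Euclidean ball, an $\varepsilon$-PSNE can be computed with $mk\cdot\mathrm{polylog}(m/\varepsilon)$ operations, uniformly in the softmax temperature. This yields a polynomial-time algorithm for the multi-party, multi-dimensional Calvert–Wittman model with quadratic utilities and logit winning probabilities. In contrast, the problem is PPAD-complete on the $\ell_p$ ball for every fixed rational $p>2$ and on the cube, even for inverse-polynomial $\varepsilon$.

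## 1 Introduction and Motivation

In the spatial theory of Hotelling and Downs [Hot29, Dow57], parties choose policies in order to win. Wittman [Wit83] and Calvert [Cal85] studied parties that care which policy is implemented and are uncertain about who will win. Such a party must trade the interests of its supporters against its chance of taking office.

Lin, Lu and Chen [LLC21] gave this trade-off a computational form. Each party nominates one of finitely many candidates, and a candidate's winning probability grows with the total utility it brings to the voters. For two parties with egoistic preferences, the softmax rule guarantees a PSNE. For three parties it does not, and deciding whether a succinctly given multi-party election game has a PSNE is NP-complete [LLCH23].

Lin, Lu, Chen and Hung [LLCH25] then replaced candidates by policy vectors in the Euclidean unit ball. For two parties and an affine winning probability, they proved that a PSNE exists and computed an $\varepsilon$-PSNE in time $O(nk+(k/\varepsilon)\log(1/\varepsilon))$ for $n$ voters. They asked about other winning probability functions and about three or more parties.

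The second question changes the nature of the problem. With two parties, all relevant policies lie in a plane, and one can search over two angles. With $m$ parties, the players interact through an expected policy in dimension up to $\min\{m,k\}$. A grid has exponential size, and the payoffs need not be concave.

### 1.1 Our Contributions

We use the softmax rule of [LLC21, LLCH23] with an arbitrary inverse temperature $\beta>0$. Our results are as follows.

- A PSNE exists for any number of parties on any compact convex domain. Every PSNE loses at most $(1+\ln m)/\beta$ in social welfare (Theorem 1).
- On the Euclidean ball, a deterministic algorithm finds an $\varepsilon$-PSNE with $mk\cdot\mathrm{polylog}(m/\varepsilon)$ operations, for all preferences and all $\beta$ (Theorem 2). This is our main result. The input itself contains $mk$ numbers.
- The Calvert–Wittman model with quadratic utilities and logit winning probabilities can be solved in time polynomial in the input length and $\log(1/\varepsilon)$, for any number of parties and issues (Corollary 1).
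- On the $\ell_p$ ball, for every fixed rational $p>2$ and for $p=\infty$, the problem is PPAD-complete (Theorem 3). Thus, in the family of $\ell_p$ balls joining the Euclidean ball to the cube, tractability is lost as soon as $p$ exceeds $2$.

The algorithm rests on one inequality (Lemma 3). It implies that two numbers, the social welfare and the softmax denominator, determine the expected policy at equilibrium. Given these numbers, the remaining equations are strongly monotone near their solution. We explore a two-dimensional grid, passing solutions between neighboring cells as starting points, and then refine by polynomial interpolation.

**Organization of this paper.** Sect. 2 defines the game and Sect. 3 proves existence. Sect. 4 develops the structure of the Euclidean case, and Sect. 5 gives the algorithm. Sect. 6 proves hardness. Sect. 7 lists open problems.

### 1.2 Related Work

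**On policy-motivated parties.** The closest works are [LLCH25] and [LLCH23]. Without electoral uncertainty, equilibria in several dimensions require strong symmetry [DF05]. With uncertainty, log-concavity of the winning probability is a standard route to existence [Roe97], and our existence proof is a short version of that idea. Adams and Merrill [AM09] study several policy-seeking parties on a line under valence uncertainty. We know of no earlier polynomial-time algorithm for these games when both $m$ and $k$ grow.

**On aggregative games.** Our game is aggregative, with a $k$-dimensional aggregate. General algorithms such as that of Cummings et al. [CKRW15] take time exponential in this dimension. Treating a logit denominator as a parameter is familiar from oligopoly theory [NS18]. Eliminating the nondegenerate variables of a nonlinear system is the classical Lyapunov–Schmidt reduction. What we prove is that here it leaves only two variables, with bounds independent of $k$ and $\beta$.

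**On variational inequalities.** Polynomial dependence on $\log(1/\varepsilon)$ is known under the Minty condition [AFSZ25], which we do not assume. Anagnostides, Panageas and Yan [APY26] study how the complexity of variational inequalities depends on the domain, and prove PPAD-hardness on non-Euclidean $\ell_p$ balls. Theorem 3 has the same flavor, but needs its own reduction because the operator of a policy competition has a rigid form. We reduce from Pure-Circuit [DFHM22].

## 2 The Model and Preliminaries

There are $m\ge2$ parties and a nonempty compact convex policy domain $S\subset\mathbb R^k$. We write $S_p$ for the unit $\ell_p$ ball and $\|\cdot\|$ for the Euclidean norm. Each of $n$ voters supports one party. Voter $i$ receives utility $\langle q_i,z\rangle$ from policy $z$. Let $Q_j$ be the sum of the vectors $q_i$ over the supporters of party $j$, and let $Q=\sum_jQ_j$. As in [LLCH25], we normalize so that $\|Q_j\|\le1$.

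At a profile $\mathbf z=(z_1,\dots,z_m)\in S^m$, the winning probabilities, the expected policy and the payoffs are

$$P_j=\frac{e^{\beta\langle Q,z_j\rangle}}{\sum_l e^{\beta\langle Q,z_l\rangle}},\qquad \bar z=\sum_jP_jz_j,\qquad R_j(\mathbf z)=\langle Q_j,\bar z\rangle .$$

The social welfare is $\langle Q,\bar z\rangle$. A profile is an *$\varepsilon$-PSNE* if no unilateral deviation gains more than $\varepsilon$. The input consists of rational $Q_1,\dots,Q_m$, $\beta>0$ and $\varepsilon\in(0,1/2]$.

*Remark.* For $m=2$ and $\beta=1/2$, the affine rule of [LLCH25] is the first-order expansion of this rule.

### 2.1 The Payoff Functions and Their Derivatives

Call $a_j=\langle Q_j,z_j-\bar z\rangle$ the *stake* of party $j$. Differentiation gives

$$\nabla_{z_j}R_j=P_j\,(Q_j+\beta a_jQ).\tag{1}$$

With $a^+=\max\{a,0\}$, define

$$F_j=Q_j+\beta a_j^+Q,\qquad \mathrm{gap}_j=\max_{z\in S}\langle F_j,z-z_j\rangle .$$

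**Lemma 1.** *No deviation of party $j$ gains more than $\mathrm{gap}_j$. A profile is a PSNE if and only if all gaps vanish, and in that case all stakes are nonnegative. These statements hold even if $Q\neq\sum_jQ_j$.*

*Proof.* Let party $j$ deviate to $z'$. Put $s=\beta\langle Q,z'-z_j\rangle$, and let $P_j'$ and $\bar z'$ be the new winning probability and expected policy. Since $\sum_lP_l(z_l-\bar z)=0$, the gain is

$$P_j'\bigl(\langle Q_j,z'-z_j\rangle+a_j(1-e^{-s})\bigr).\tag{2}$$

If $a_j\ge0$, the inequality $1-e^{-s}\le s$ bounds this by $\mathrm{gap}_j$. If $a_j<0$, then $F_j=Q_j$, and the gain equals $\langle Q_j,\bar z'-z_j\rangle+a_j\le\mathrm{gap}_j$.

At a PSNE, taking $z'=\bar z$ in (2) shows that $a_j\ge0$. The first-order condition and (1) then give $\mathrm{gap}_j=0$. ∎

## 3 The Existence of PSNE for Any Number of Parties

The next lemma bounds the welfare loss. It will also confine the search in Sect. 5.

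**Lemma 2.** *Let $g$ be a nonnegative combination of vectors $c_1,\dots,c_m$, and let $t(z)=\max_{z'\in S}\langle g,z'-z\rangle$. Let $\zeta,z_1,\dots,z_m\in S$ and $W=\sum_je^{-t(z_j)}$. Suppose that*

- *for every $j$, we have $a_j:=\langle c_j,z_j-\zeta\rangle\ge0$, and $z_j$ maximizes $\langle c_j+a_jg,\cdot\rangle$ on $S$;*
- *$t(\zeta)=W^{-1}\sum_je^{-t(z_j)}\,t(z_j)$.*

*Then $W\ge1/e$ and $t(\zeta)\le1+\ln m$.*

*Proof.* Let $z^*$ maximize $\langle g,\cdot\rangle$ on $S$. Comparing $z_j$ with $z^*$ gives

$$\langle c_j,z^*-\zeta\rangle\le a_j\,(1-t(z_j)).$$

Suppose every $t(z_j)$ exceeds $1$. A nonnegative combination of these inequalities then gives $t(\zeta)\le0$. This is impossible, because $t(\zeta)$ is an average of the $t(z_j)$. Hence $W\ge1/e$. Finally, $t(\zeta)+\ln W$ is the entropy of the distribution $(e^{-t(z_j)}/W)_j$, so it is at most $\ln m$. ∎

**Theorem 1.** *The game has a PSNE. The social welfare of every PSNE is at least $\max_{z\in S}\langle Q,z\rangle-(1+\ln m)/\beta$.*

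*Proof.* Let $\Pi_S$ be the Euclidean projection onto $S$. By Brouwer's theorem, the continuous map $\mathbf z\mapsto(\Pi_S(z_j+F_j))_j$ has a fixed point. All gaps vanish there, so it is a PSNE by Lemma 1. For the welfare bound, apply Lemmas 1 and 2 with $c_j=Q_j$, $g=\beta Q$ and $\zeta=\bar z$. ∎

## 4 The Structure of Equilibria on the Euclidean Ball

In this section and the next, $S=S_2$. We assume $k\ge2$, adding an irrelevant issue if necessary. Put $b=\beta\|Q\|$. If $b=0$, each party simply maximizes $\langle Q_j,\cdot\rangle$. Otherwise let $u=Q/\|Q\|$.

If $b\ge\varepsilon^{-2}$, the profile $(u,\dots,u)$ is an $\varepsilon$-PSNE. Indeed, a deviation at distance $d$ from $u$ wins with probability at most $e^{-bd^2/2}$, so it gains at most $de^{-bd^2/2}\le b^{-1/2}$. From now on, $0<b<\varepsilon^{-2}$.

Write

$$c_j=Q_j/\|Q_j\|=u\cos\rho_j+h_j\sin\rho_j,$$

where $\rho_j\in[0,\pi]$ and $h_j\perp u$ is a unit vector. If $Q_j=0$, take $c_j=u$. For $0<\theta<\pi$ we have the identity

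$$c_j+\frac{\sin(\rho_j-\theta)}{\sin\theta}\,u=\frac{\sin\rho_j}{\sin\theta}\,(u\cos\theta+h_j\sin\theta).\tag{3}$$

Set $\delta=\varepsilon/4$ and replace each $\rho_j$ by $\min\{\rho_j,\pi-\delta\}$, changing $c_j$ accordingly. By (3) with $\theta=\pi-\delta$, each old $c_j$ is a nonnegative combination of the new $c_j$ and $-u$. Hence $u$ is still a nonnegative combination of the $c_j$.

We work with the payoffs $\langle c_j,\bar z\rangle$ and the original winning probabilities. Gaps now refer to $(c_j,bu)$ in place of $(Q_j,\beta Q)$. Each $c_j$ has moved by at most $\delta$. By Lemma 1, it therefore suffices to make all gaps at most $\varepsilon/2$.

### 4.1 Responses to an Expected Policy

For $\rho_j>0$ and $0<\theta<\pi$, let

$$U_j(\theta)=\cos(\rho_j-\theta)-\frac{\sin(\rho_j-\theta)}{b\sin\theta},\qquad\text{so}\qquad U_j'(\theta)=\sin(\rho_j-\theta)+\frac{\sin\rho_j}{b\sin^2\theta}.\tag{4}$$

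The function $U_j$ increases from $-\infty$ to $1$ on $(0,\rho_j]$ and tends to $+\infty$ at $\pi$.

Given $\zeta\in\mathbb R^k$, put $v_j=\langle c_j,\zeta\rangle$. Let $\tilde\theta_j$ be the smallest solution of $U_j(\theta)=v_j$, and let $\theta_j=\min\{\tilde\theta_j,\rho_j\}$. Thus $U_j(\theta_j)=\min\{v_j,1\}$. If $\rho_j=0$, both angles are $0$. The two angles agree when $\zeta\in S$. We use $\theta_j$ for a global inequality and $\tilde\theta_j$ for local analyticity.

The *response* of party $j$ to $\zeta$ is $z_j=u\cos\theta_j+h_j\sin\theta_j$. It is continuous in $\zeta$. By (3) and (4), it maximizes

$$\bigl\langle c_j+\langle c_j,z_j-\zeta\rangle^+\,bu,\ \cdot\ \bigr\rangle$$

on $S$, and $\langle c_j,z_j-\zeta\rangle\ge0$ when $\zeta\in S$. Consequently, if $\bar z$ is the expected policy of the profile of responses, that profile satisfies

$$\mathrm{gap}_j\le2b\,\|\bar z-\zeta\|\quad\text{for all }j.\tag{5}$$

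To solve $\bar z=\zeta$, we rescale. Write $\zeta=(1-t/b)u+y/\sqrt b$ with $y\perp u$, and put

$$t_j=b(1-\cos\theta_j),\qquad x_j=\sqrt b\sin\theta_j,\qquad w_j=e^{-t_j},$$

$$W=\sum_jw_j,\qquad T=\sum_jw_jt_j,\qquad G=\sum_jw_jx_jh_j .$$

These are functions of $(t,y)$. The equation $\bar z=\zeta$ becomes $T=Wt$ and $G=Wy$. A tilde on any of these quantities means that $\tilde\theta_j$ is used in place of $\theta_j$.

**Lemma 3.** *For every real $t$ and all $y,y'\perp u$,*

$$\langle G(t,y)-G(t,y'),\,y-y'\rangle\le\tfrac14\bigl(W(t,y)+W(t,y')\bigr)\|y-y'\|^2 .$$

*Proof.* For fixed $t$, the angle $\theta_j$ depends only on $s=\langle h_j,y\rangle$. It is constant if $\rho_j=0$, and also on the range where $v_j\ge1$. Elsewhere, (4) gives

$$0\le\frac{d\theta_j}{ds}=\frac{\sin\rho_j}{\sqrt b\,U_j'(\theta_j)}\le\frac{x_j^2}{\sqrt b}.$$

Also $d(w_jx_j)/d\theta_j=\sqrt b\,w_j(\cos\theta_j-x_j^2)$. Hence

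$$\frac{d(w_jx_j)}{ds}\le w_j\,x_j^2(1-x_j^2)^+\le\frac{w_j}4.\tag{6}$$

Since $w_j$ is monotone in $s$, on any interval it is at most the sum of its endpoint values. Integrating (6) bounds the contribution of party $j$ to the left side by

$$\tfrac14\bigl(w_j(t,y)+w_j(t,y')\bigr)\langle h_j,y-y'\rangle^2 .$$

Summing over $j$ proves the lemma. ∎

*Remark.* Two solutions of $\bar z=\zeta$ with the same $t$ and $W$ satisfy $\|y-y'\|^2\le\frac12\|y-y'\|^2$, so they coincide. The Euclidean geometry matters because party $j$ reacts to $y$ along $h_j$ and also moves along that same $h_j$.

### 4.2 Two Parameters and Uniform Local Bounds

Let $B=2+\ln m$ and $t^\circ=\min\{2b-1,B\}$. We introduce parameters $\sigma=(\tau,\nu)$, where

$$t=t^\circ+\delta\sinh\tau$$

and $e^\nu$ is a guess for $W$. The substitution for $t$ magnifies the vicinity of $2b-1$, where the response of a party almost opposite to $Q$ is nearly singular. Define

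$$H(\sigma,y)=y-e^{-\nu}G,\qquad f(\sigma,y)=\bigl(e^{-\nu}W-1,\ e^{-\nu}T-t\bigr),$$

and define $\tilde H,\tilde f$ likewise. Our goal is to solve $H=0$ and $f=0$.

**Definition 1** (anchor). A real point $(\sigma,y)$ is an *anchor* if $\zeta\in S$, $T=Wt$, $H=0$ and $W\le e^\nu$.

By Lemma 2 with $g=bu$, every anchor satisfies

$$W\ge1/e,\qquad 0\le t\le B-1,\qquad \|y\|^2\le2t.\tag{7}$$

The last inequality follows from $\zeta\in S$.

The *$d$-neighborhood* of $(\sigma^*,y^*)$ is given by $\|\sigma-\sigma^*\|_\infty\le d$ and $\|y-y^*\|\le d$. Lipschitz constants refer to the norm $\|\sigma\|_\infty+\|y\|$. All implicit constants in this section and the next are absolute.

**Lemma 4.** *There is an integer $L=B^{O(1)}$ such that the following hold on the $1/L$-neighborhood of every anchor.*

*(a) At real points, $H$ is $L$-Lipschitz and $W\le\frac54e^\nu$.*

*(b) The maps $\tilde H$ and $\tilde f$ extend holomorphically to the complex neighborhood and are $L$-Lipschitz there. Moreover, $\|D_y\tilde H-J\|\le1/4$ for a fixed real symmetric $J$ with spectrum in $[3/4,L]$.*

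*(c) At real points, $0\le\tilde\theta_j-\theta_j\le4b\,(v_j-1)^+$.*

*Proof.* Parties with $\rho_j=0$ have constant responses. In Steps 1–3, fix a party with $\rho=\rho_j>0$. Let $\theta$ be its angle at the anchor, and put $r=\sin\theta$ and $D=U_j'(\theta)$. By (4),

$$D\ge\sin(\rho-\theta)\ge0,\qquad D\ge\frac{\sin\rho}{br^2}.\tag{8}$$

*Step 1: the response at the anchor is bounded.* Let $a=\langle c_j,z_j-\zeta\rangle\ge0$. Taking the inner product of (3) with $z_j-\zeta$ gives

$$a\,(1+t-t_j)=\frac{\sin\rho}{r}\bigl(1-\langle z_j,\zeta\rangle\bigr).$$

The right side is positive unless $z_j=\zeta$. In either case,

$$t_j\le t+1\le B,\qquad br^2=x_j^2\le2t_j\le2B.\tag{9}$$

Together with (8), this gives

$$r\le\sin\rho+\sin(\rho-\theta)\le3BD.\tag{10}$$

*Step 2: the value $v_j$ varies slowly.* We claim that, at the anchor,

$$\frac{\sin\rho}{\sqrt b}+\frac{|\cos\rho|}{b}\bigl(\delta+|t-t^\circ|\bigr)=O(B^2)\,rD.\tag{11}$$

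The first term is at most $x_jrD$ by (8). For the second, rewrite $U_j(\theta)=v_j$ as

$$\frac{\cos\rho}{b}(1+t-t_j)=\frac{\sin\rho}{br}\bigl(\cos\theta-x_j^2+x_j\langle h_j,y\rangle\bigr).$$

By (7)–(9), the right side has absolute value at most $(1+4B)rD$. By (10), $x_j^2/b=r^2\le3BrD$. Hence

$$\frac{|\cos\rho|}{b}\,M\le8BrD,\qquad\text{where } M=(1+t-t_j)+x_j^2 .$$

If $\theta\le\pi/2$, then $x_j^2=t_j(1+\cos\theta)\ge t_j$, so $M\ge1$. Since $\delta+|t-t^\circ|\le B+1$, the claim follows.

If $\theta>\pi/2$, then $x_j^2=(2b-t_j)(1-\cos\theta)\ge2b-t_j\ge0$. Therefore $M\ge|2b-1-t|\ge|t-t^\circ|$. Also $\pi/2<\rho\le\pi-\delta$, so $\delta/b\le2\sin\rho/b\le2rD$. This proves (11).

For complex $\tau$ within distance $1$ of its anchor value $\tau^*$,

$$|dt/d\tau|\le3\delta\cosh\tau^*\le3\bigl(\delta+|t(\tau^*)-t^\circ|\bigr).$$

By (11), $v_j$ is therefore $O(B^2)rD$-Lipschitz in $(\tau,y)$ on this complex region.

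*Step 3: inverting $U_j$.* On the complex disc $|\theta'-\theta|\le r/4$, we have $r/2\le|\sin\theta'|\le2r$. By (8) and (10),

$$|U_j''(\theta')|\le2+O\Bigl(\frac{\sin\rho}{br^3}\Bigr)=O(B)\,\frac Dr .$$

So $|U_j'-D|\le D/2$ on a smaller disc of radius $\Theta(r/B)$. It follows that $U_j$ has a holomorphic, $(2/D)$-Lipschitz inverse on a disc of radius $\Theta(rD/B)$ around the anchor value of $v_j$. On real arguments this inverse is $\tilde\theta_j$, because $U_j$ increases on $(0,\theta]$ and on the real diameter of the smaller disc.

By Step 2, $\tilde\theta_j$ is holomorphic and $O(B^2)r$-Lipschitz on a $\Theta(B^{-3})$-neighborhood of the anchor. We have $|d\tilde t_j/d\tilde\theta_j|\le2br$ and $|d\tilde x_j/d\tilde\theta_j|\le2\sqrt b$. By (9), both $\tilde t_j$ and $\tilde x_j$ are $O(B^3)$-Lipschitz. The same holds for $t_j$ and $x_j$ at real points, since truncating $v_j$ at $1$ is $1$-Lipschitz and fixes its anchor value.

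If $v_j>1$ at a real point of this neighborhood, then $\rho$ lies between $\theta$ and $\tilde\theta_j$. Thus $\sin\rho\ge r/2$, and $D\ge1/(2b)$ by (8). Hence $\tilde\theta_j-\rho\le2(v_j-1)/D\le4b(v_j-1)$, which proves (c).

*Step 4: summing over the parties.* Shrink the neighborhood by a constant factor so that $\nu$ and all of $t_j,x_j,\tilde t_j,\tilde x_j$ move by at most $1/10$. Each of $e^{-\nu}w_j$ and $|e^{-\nu}\tilde w_j|$ is then at most $5/4$ times its anchor value. These anchor values sum over $j$ to at most $1$. Hence $W\le\frac54e^\nu$, and $H,\tilde H,\tilde f$ are $L_0$-Lipschitz on the $1/L_0$-neighborhood, for an integer $L_0=B^{O(1)}$.

At the anchor,

$$J:=D_y\tilde H=I-e^{-\nu}\sum_j\frac{d(\tilde w_j\tilde x_j)}{ds}\,h_jh_j^\top\succeq\tfrac34I$$

by (6), which extends to $v_j=1$ by continuity. Schwarz's lemma on complex lines through the anchor gives $\|D_y\tilde H-J\|\le2L_0^2/L$ on the $1/L$-neighborhood. Take $L=8L_0^2$. ∎

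### 4.3 A Connected Set of Anchors

We use Browder's theorem [Bro60]. If $I$ is a compact interval and $\Phi:I\times S\to S$ is continuous, then $\{(\lambda,\zeta):\Phi(\lambda,\zeta)=\zeta\}$ has a connected component whose projection to $I$ is onto. Define the rectangle

$$\mathcal R=\bigl\{(\tau,\nu):\ |\tau|\le\operatorname{arsinh}(B/\delta),\ \ -1\le\nu\le\ln(2BLm)\bigr\}.$$

**Lemma 5.** *There is a compact connected set $\mathcal C$ of anchors, all with $\sigma\in\mathcal R$, which contains an anchor with $\|y\|\le1/L$ and an anchor with $f=0$.*

*Proof.* For $\lambda\in[1/(2BL),1]$, define $\Phi(\lambda,\zeta)$ as follows. Take the expected policy of the responses to $\zeta$, and multiply its component orthogonal to $u$ by $\lambda$. A fixed point satisfies $T=Wt$ and $y=\lambda G/W$, so it gives an anchor with $\nu=\ln(W/\lambda)$.

Let $\mathcal C$ be the image of Browder's component under this continuous assignment. By (7) and $W\le m$, its parameters lie in $\mathcal R$. At the smallest $\lambda$, (9) gives $\|y\|\le\lambda\sqrt{2B}\le1/L$. At $\lambda=1$ we have $f=0$. ∎

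## 5 Good News: A Nearly Linear-Time Algorithm

Put $\eta=1/(8L^2)$ and

$$\Psi_\sigma(y)=y-\frac{H(\sigma,y)}{4L^2},\qquad \tilde\Psi_\sigma(y)=y-\frac{\tilde H(\sigma,y)}{4L^2}.$$

A real vector $y\perp u$ is a *certificate at $\sigma$* if $\|H(\sigma,y)\|\le1/(8L)$ and $W\le\frac32e^\nu$ at $(\sigma,y)$.

**Lemma 6.** *Let $(\sigma^*,y^*)$ be an anchor and $\|\sigma-\sigma^*\|_\infty\le\eta$.*

*(a) The map $\Psi_\sigma$ sends the ball $\|y-y^*\|\le1/L$ into itself and contracts it with factor $1-1/(32L^2)$. The same holds for $\tilde\Psi_\sigma$, also for complex $\sigma$ and $y$.*

*(b) Every certificate at $\sigma$ lies in this ball.*

*Proof.* If $W\le\frac32e^\nu$ at both $(\sigma,y)$ and $(\sigma,y')$, Lemma 3 gives

$$\langle H(\sigma,y)-H(\sigma,y'),\,y-y'\rangle\ge\tfrac14\|y-y'\|^2.\tag{12}$$

By (12) and Lemma 4(a), the squared Lipschitz constant of $\Psi_\sigma$ on the ball is at most $1-\frac1{8L^2}+\frac1{16L^2}$. By Lemma 4(b), $\|D\tilde\Psi_\sigma\|\le1-\frac1{8L^2}$. Both bounds give the stated contraction factor.

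At $(\sigma,y^*)$, both $H$ and $\tilde H$ have norm at most $L\eta=1/(8L)$. So the center of the ball moves by at most $1/(32L^3)$, which proves (a).

For (b), apply (12) to the certificate $y$ and to $y^*$. This gives $\frac14\|y-y^*\|\le\frac1{8L}+\frac1{8L}$. ∎

Cover $\mathcal R$ by a grid of closed square *cells* of side $\eta/100$. Write $\sigma_C$ for the center of cell $C$. The constants hidden in $\Theta(\cdot)$ below are sufficiently large.

> **Algorithm 1: Propagate and Refine (`PR-PSNE`)**
>
> *Subroutine* `Try`$(C,y)$. If $C$ has a label, do nothing. Otherwise iterate $\Psi_{\sigma_C}$ from $y$ for $\Theta(L^2\log L)$ steps. If the result is a certificate at $\sigma_C$, store it as the label $y_C$, and call `Try`$(C',y_C)$ for every cell $C'$ that touches $C$.
>
> 1. Handle the trivial cases and preprocess as at the start of Sect. 4.
> 2. Call `Try`$(C,0)$ for every cell $C$.
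> 3. Set $N=\Theta(\log(L/\varepsilon))$. For every labeled cell $C$:
>    - (i) At each node $\sigma$ of the equispaced $(N+1)\times(N+1)$ grid on $C$, iterate $\tilde\Psi_\sigma$ from $y_C$ for $\Theta(L^2N)$ steps. Evaluate $\tilde f$ at the result and round to $\Theta(N)$ binary places.
>    - (ii) Interpolate these values by a polynomial map $\hat\Gamma:\mathbb R^2\to\mathbb R^2$ of degree at most $N$ in each variable.
>    - (iii) If some $\sigma\in C$ satisfies $\|\hat\Gamma(\sigma)\|_\infty\le2^{-N}$, compute a point $\hat\sigma\in C$ within $2^{-N}$ of such a $\sigma$. Otherwise go to the next cell.
>    - (iv) Iterate $\tilde\Psi_{\hat\sigma}$ from $y_C$ for $\Theta(L^2N)$ steps and form the corresponding $\zeta$. If all gaps of the responses to $\zeta$ are at most $\varepsilon/2$, return these responses.

**Lemma 7.** *After Step 2, every cell containing the parameter $\sigma^*$ of an anchor $(\sigma^*,y^*)\in\mathcal C$ is labeled.*

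*Proof.* Suppose $\sigma^*\in C$. By Lemmas 4(a) and 6(a), $C$ is labeled after any call `Try`$(C,y)$ with $\|y-y^*\|\le1/L$. By Lemma 6(b), any label of $C$ is such a starting point. So if one cell containing $\sigma^*$ is labeled, then all cells containing $\sigma^*$ are labeled.

The anchors of $\mathcal C$ lying over labeled cells and those lying over unlabeled cells therefore form two disjoint closed sets covering $\mathcal C$. The first contains the anchor with $\|y^*\|\le1/L$. Since $\mathcal C$ is connected, the second is empty. ∎

An *elementary operation* is an arithmetic operation, a comparison, a rounding, or the evaluation of a radical or an elementary function.

**Theorem 2.** *On the Euclidean unit ball, `PR-PSNE` returns an $\varepsilon$-PSNE after $mk\cdot\mathrm{polylog}(m/\varepsilon)$ elementary operations. The bound is uniform in $\beta$ and $Q_1,\dots,Q_m$. On a Turing machine, the running time is polynomial in the input length and $\log(1/\varepsilon)$.*

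*Proof.* Any returned profile has passed the gap test, so it is an $\varepsilon$-PSNE. We show that some cell passes this test. By Lemmas 5 and 7, there are an anchor $(\sigma^*,y^*)$ with $f=0$ and a labeled cell $C\ni\sigma^*$. Its label is within $1/L$ of $y^*$.

*The reduced system.* For complex $\sigma$ with $\|\sigma-\sigma^*\|_\infty<\eta$, let $Y(\sigma)$ be the fixed point of $\tilde\Psi_\sigma$ given by Lemma 6(a). It is a uniform limit of holomorphic iterates, so it is holomorphic. It is real for real $\sigma$. Put

$$\Gamma(\sigma)=\tilde f(\sigma,Y(\sigma)).$$

Then $\Gamma(\sigma^*)=0$, and $\|\Gamma\|_\infty\le L(\eta+1/L)\le2$. By Lemma 6(a), Step 3(i) computes $\Gamma$ at every node with error at most $50^{-N}$.

*Interpolation.* The map $\Gamma$ is holomorphic on the bidisc of radius $\eta/2$ about $\sigma_C$. This radius is $100$ times the half-width of $C$. By Cauchy's estimates, the Taylor polynomial of total degree $N$ approximates $\Gamma$ on $C$ within

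$$2\sum_{i>N}(i+1)100^{-i}\le50^{-N}.$$

For $N+1$ equispaced nodes on an interval, the $i$-th Lagrange basis polynomial is bounded by $\binom Ni$. So interpolation on our grid has norm at most $4^N$, and it reproduces the Taylor polynomial. On $C$ we obtain

$$\|\hat\Gamma-\Gamma\|_\infty\le(2\cdot4^N+1)\,50^{-N}\le2^{-N}.$$

In particular, $\sigma^*$ satisfies the condition of Step 3(iii). Cauchy's estimates also show that $\Gamma$ is $O(L^2)$-Lipschitz on $C$. The point computed in Step 3(iv) therefore satisfies $\|\tilde H\|,\|\tilde f\|\le\xi$, where $\xi=L^{O(1)}2^{-N}$.

*The gaps.* At this point, $|\tilde T/\tilde W-t|$ and $\|\tilde G/\tilde W-y\|$ are $O(B\xi)$. Let $\tilde z\in S$ be the expected policy when the parties use the angles $\tilde\theta_j$. Then

$$b\,\|\tilde z-\zeta\|=O(B\xi)(1+\sqrt b)=O(B\xi/\varepsilon).$$

Since $v_j-1\le\|\tilde z-\zeta\|$, Lemma 4(c) gives $\tilde\theta_j-\theta_j=O(B\xi/\varepsilon)$. Changing every angle by at most $\Delta$ changes the expected policy by $O((1+b)\Delta)$. By (5) and $b<\varepsilon^{-2}$, all gaps are $O(B\xi/\varepsilon^5)$. This is at most $\varepsilon/4$ for our choice of $N$, so the test is passed.

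*Running time.* There are $B^{O(1)}\log(1/\varepsilon)$ cells, and each is tried at most nine times. Each cell needs $\mathrm{poly}(L,N)$ evaluations of the responses. One evaluation costs $O(mk)$ operations, because $U_j(\theta)=v_j$ is a polynomial equation of degree at most four in $\tan(\theta/2)$.

Step 3(iii) involves a constant number of polynomial inequalities in two variables, with degree $O(N)$ and rational coefficients of $\mathrm{polylog}(m/\varepsilon)$ bits. For a fixed number of variables, cylindrical algebraic decomposition decides feasibility and approximates a solution in time polynomial in the degree, the coefficient length and the number of requested bits [Col75]. This gives the operation count.

For rational input, $b$ and every nonzero $\sin\rho_j$ are at least $2^{-\mathrm{poly}}$, and so are the quantities $r$ and $D$ in Lemma 4. The iterations used in the correctness proof are contractions, so they tolerate rounding errors. The certificate tests and the gap test needed in that proof hold with constant-factor slack, so one-sided approximate tests suffice. Polynomially many bits of precision are therefore enough. ∎

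### 5.1 Distance-Based Preferences

In the *quadratic logit Calvert–Wittman game*, policies range over $\mathbb R^k$. Voter $i$ has an ideal point $q_i$ with $\|q_i\|\le1$ and utility $-\frac12\|z-q_i\|^2$. Winning probabilities are proportional to $\exp(\beta\cdot\text{total utility})$. Every party has at least one supporter and maximizes the expected total utility of its supporters.

**Corollary 1.** *This game has a PSNE for all $m$ and $k$. An $\varepsilon$-PSNE can be computed in time polynomial in the input length and $\log(1/\varepsilon)$.*

*Proof.* Translate so that $\sum_iq_i=0$. Let party $j$ have $n_j$ supporters with mean $\bar q_j$. All these means lie in the ball $K$ of radius $2$ about the origin.

It suffices to consider deviations within $K$. Indeed, a party's payoff from $z$ has the form $\omega_0+P(z)(\omega(z)-\omega_0)$. Here $\omega$ is its supporters' utility, and $\omega_0$ is their expected utility when the party loses, which does not depend on $z$. If $\omega(z)\ge\omega_0$, projecting $z$ onto $K$ weakly increases both $P$ and $\omega$. Otherwise, $\bar q_j$ is a better choice than $z$.

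For a small rational $\gamma>0$, embed $K$ in the unit sphere of $\mathbb R^{k+1}$ by $E(z)=(\sqrt{1-\gamma^2\|z\|^2},\gamma z)$. Consider the inner-product game with inverse temperature $\beta n/\gamma^2$ and

$$Q_j=\frac{n_j}{n}\Bigl(1-\frac{\gamma^2}2\|\bar q_j\|^2,\ \gamma\bar q_j\Bigr).$$

For $z\in K$,

$$\langle Q_j,E(z)\rangle=\frac{n_j}{n}\Bigl(1-\frac{\gamma^2}2\|z-\bar q_j\|^2+O(\gamma^4)\Bigr).$$

Hence the logarithms of the softmax weights in the two games agree up to a common constant and an error $O(\beta n\gamma^2)$. On $K^m$, the Calvert–Wittman payoff of party $j$ equals $n\gamma^{-2}R_j$ up to a constant and an error $O(n(1+\beta n)\gamma^2)$.

Choose $\gamma$ so that this error is at most $\varepsilon/4$ and every $\|Q_j\|\le1$. Apply Theorem 2 with accuracy $\varepsilon\gamma^2/(2n)$. The vector $Q$ points along the first axis, and the returned policies lie on the arcs from $u$ to $c_j$. They therefore lie in $E(K)$, and their preimages form an $\varepsilon$-PSNE. Letting $\varepsilon\to0$ in the compact set $K^m$ gives an exact PSNE. ∎

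## 6 Bad News: Hardness for Every $p>2$

Fix a rational $p>2$, or $p=\infty$. Put $\alpha=1/(p-1)\in[0,1)$ and $\phi(s)=\operatorname{sgn}(s)|s|^\alpha$. For a vector $v\ne0$, the point

$$Z(v)=\phi(v)/\|v\|_{1+\alpha}^{\alpha},$$

with $\phi$ applied coordinatewise, maximizes $\langle v,\cdot\rangle$ on $S_p$. Because $\alpha<1$, a party that is almost indifferent about an issue reacts to small changes with unbounded gain. We use this to simulate a circuit. Auxiliary symbols in this section are independent of Sects. 4 and 5.

### 6.1 An Intermediate Problem

A Pure-Circuit instance has nodes and gates. Each gate involves three distinct nodes, and each node is the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to each node, subject to the following constraints.

- A NOR gate has two inputs. It outputs $1$ if both are $0$, and outputs $0$ if either is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

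Finding a solution is PPAD-complete [DFHM22, Theorem 2.1].

A *network* consists of a rational vector $d\in[-1,1]^N$ and a matrix $A\in\{-1,0,1\}^{N\times N}$ with zero diagonal and one or two nonzero entries per row. A *$\kappa$-solution* is a pair $\xi,o\in\mathbb R^N$ with

$$\Bigl|\xi_j-d_j-\sum_lA_{jl}o_l\Bigr|\le\kappa\quad\text{and}\quad o_j=\phi(\xi_j)\quad\text{for all }j.$$

When $p=\infty$, we allow any $o_j\in[-1,1]$ if $|\xi_j|<1/5$.

**Lemma 8.** *There is $\kappa=\kappa(p)>0$ such that finding a $\kappa$-solution is PPAD-hard.*

*Proof.* For $\kappa\le0.1$, a solution satisfies $\|\xi\|_\infty\le2+2\max\{1,\|\xi\|_\infty\}^\alpha$. Hence $\|\xi\|_\infty\le C$ for a constant $C=C(p)$.

Replace each circuit node by a chain of $D$ network nodes. Every node after the first has $d_j=0$ and a single coefficient $1$, on its predecessor. The *signal* of a chain is the value of $o$ at its last node. For the first node of a chain, choose $d_j+\sum_lA_{jl}o_l$ as follows.

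- For the output of a NOR gate with input signals $s,s'$, use $-1-s-s'$.
- For the two outputs of a PURIFY gate with input signal $s$, use $s+\frac12$ and $s-\frac12$.

For $p<\infty$, the $D$-th iterate of $\phi$ is $\operatorname{sgn}(s)|s|^{\alpha^D}$. Choose the constant $D$ so that this is within $0.05$ of $1$ on $[1/5,C]$. By uniform continuity, choose $\kappa\le0.1$ so that the errors along a chain change its signal by at most $0.05$. For $p=\infty$, take $D=1$ and $\kappa=0.1$.

Every signal now lies in $[-1.1,1.1]$. It is at least $0.9$ if the first node of its chain has $\xi_j\ge1/5$, and at most $-0.9$ if that node has $\xi_j\le-1/5$.

Decode a signal as $1$ whenever it is at least $0.9$, and only if it is at least $0.8$. Decode $0$ symmetrically, and assign $\bot$ otherwise. This needs only constant precision.

The NOR expression is at least $0.6$ if both inputs decode to $0$, and at most $-0.7$ if either decodes to $1$. At least one PURIFY expression has absolute value at least $1/2$. If the input decodes to a bit, both have the sign of the input signal and absolute value at least $0.3$. After allowing for the error $\kappa$, all gate constraints hold. ∎

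### 6.2 Encoding a Network as a Policy Competition

Following [LLCH25], call an instance *consensus-reachable* if $\langle Q_j,Q\rangle\ge0$ for every $j$.

**Theorem 3.** *For every fixed rational $p>2$, and for $p=\infty$, computing an $\varepsilon$-PSNE on $S_p$ is PPAD-complete. Hardness holds for consensus-reachable instances with $\beta=1$ and inverse-polynomial $\varepsilon$.*

*Proof.* *Membership.* Finding a point that a Brouwer map moves by at most a given $\varepsilon'$ is in PPAD if the map can be approximated in polynomial time and has Lipschitz constant $2^{\mathrm{poly}}$ [EY10]. This applies to the map in Theorem 1, extended to the cube by projecting onto $S_p^m$. A profile moved by at most $\varepsilon'$ has $\mathrm{gap}_j\le\varepsilon'(\|F_j\|+2\sqrt k)$. Lemma 1 completes the argument.

*Construction.* Take a network with $N$ nodes. We use $m=N+1$ parties, numbered $0,\dots,N$, and $k=N+4$ issues. Let $\gamma$ be a sufficiently small inverse polynomial in $N$. The notation $O^*(\cdot)$ hides polynomial factors in $N$ that may depend on $p$ but not on $\gamma$.

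For $j\ge1$, define $v_j\in\mathbb R^k$ as follows.

- Coordinate $j$ is $0$.
- Coordinate $l\le N$ is $-A_{jl}$ whenever $A_{jl}\ne0$.
- Three or four of the last four coordinates are $1$, so that exactly five coordinates of $v_j$ are $\pm1$.
- All remaining coordinates are $\gamma$.

The number $\Lambda=\|v_j\|_{1+\alpha}^\alpha\ge1$ is the same for all $j\ge1$. Put $v_0=m\mathbf 1-\sum_{j\ge1}v_j$, whose coordinates are all at least $1$, and put $d_0=0$. Define $\mu\in(0,1]$ by

$$(\gamma^2\mu)^\alpha=m\Lambda\mu.\tag{13}$$

Since $\alpha<1$, this determines an inverse-polynomial $\mu$.

Let $z_j^0=Z(v_j)$. Let $\bar z^0$ be the mean of these points with weights proportional to $\exp(\gamma^2\langle\mathbf 1,z_j^0\rangle)$. Set $c_j=v_j-\gamma^2\vartheta_j\mathbf 1$, where $\vartheta_j$ is a rational number satisfying

$$\bigl|\langle c_j,z_j^0-\bar z^0\rangle-\vartheta_j-\mu d_j\bigr|\le\gamma\mu.\tag{14}$$

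The expression inside the absolute value is affine in $\vartheta_j$ with slope $-1+O^*(\gamma^2)$. So a suitable $\vartheta_j=O^*(1)$ can be computed in polynomial time. Finally, take $\beta=1$ and

$$Q_j=\frac{\gamma^2c_j}{m-\gamma^2\sum_l\vartheta_l}.$$

Then $Q=\gamma^2\mathbf 1$ and $\|Q_j\|\le1$. The instance is consensus-reachable because $\langle v_j,\mathbf 1\rangle\ge1$ for every $j$. At every profile, $P_j=1/m+O^*(\gamma^2)$.

*Policies at an approximate equilibrium.* Let $\mathbf z$ be an $\varepsilon$-PSNE, where $\varepsilon$ is a sufficiently high constant power of $\gamma$. Define

$$\xi_j=\frac{\langle c_j,z_j-\bar z\rangle-\vartheta_j}{\mu},\qquad X=1+\max_{j\ge0}|\xi_j| .$$

Note that $\mu\xi_j=O^*(1)$. By (1), the gradient of $R_j$ is a multiple of

$$v_j'=v_j+\gamma^2\mu\xi_j\mathbf 1,$$

with coefficient at least $\gamma^2/(4m^2)$. The second derivatives of $R_j$ are $O^*(1)$. Consider moving $z_j$ a fraction $\sqrt\varepsilon$ of the way toward any point of $S_p$. Since this gains at most $\varepsilon$, the policy $z_j$ maximizes $\langle v_j',\cdot\rangle$ up to an error $O^*(\sqrt\varepsilon/\gamma^2)$.

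Let $e_1,\dots,e_N$ be the first $N$ coordinate vectors, and put $e_0=0$ and $o_0=0$. We claim that

$$z_j-z_j^0=m\mu\,o_je_j+O^*(\gamma\mu X),\tag{15}$$

where, for $j\ge1$, the number $o_j$ is related to $\xi_j$ as a $\kappa$-solution requires.

Suppose first that $p<\infty$, and set $o_j=\phi(\xi_j)$ for $j\ge1$. For $z,z'\in S_p$, Clarkson's inequality gives

$$\Bigl\|\frac{z-z'}2\Bigr\|_p^p\le1-\Bigl\|\frac{z+z'}2\Bigr\|_p^p .$$

The midpoint of $z_j$ and $Z(v_j')$ nearly maximizes $\langle v_j',\cdot\rangle$, so its $p$-norm is at least $1-O^*(\sqrt\varepsilon/\gamma^2)$. By our choice of $\varepsilon$, it follows that $\|z_j-Z(v_j')\|\le\gamma\mu$.

Every nonzero coordinate of $v_j$ has absolute value at least $\gamma$ and is perturbed by at most $\gamma/2$. Its image under $\phi$ therefore changes by at most $2\gamma\mu|\xi_j|$. The normalizing factor in $Z$ changes by $O^*(\gamma^2\mu|\xi_j|)$. The zero coordinate contributes $\phi(\gamma^2\mu\xi_j)/\Lambda=m\mu o_j$, by (13). This proves (15).

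Suppose next that $p=\infty$, so $m\mu=1$. Wherever a coordinate of $v_j'$ has absolute value at least $\gamma^2\mu/5$, that coordinate of $z_j$ is within $\gamma\mu$ of its sign. For $j\ge1$, let $o_j=\operatorname{sgn}\xi_j$ if $|\xi_j|\ge1/5$. Otherwise let $o_j$ be the $j$-th coordinate of $z_j$. Again (15) holds.

*Recovering the network.* We have $|o_j|\le X^\alpha\le X$. By (15), the winning probabilities differ from those at $\mathbf z^0$ by $O^*(\gamma^2\mu X)$. Hence

$$\bar z-\bar z^0=\mu\sum_{l\ge1}o_le_l+O^*(\gamma\mu X).$$

For $1\le j,l\le N$, coordinate $l$ of $c_j$ is $-A_{jl}+O^*(\gamma)$. Substituting these estimates, (14) and (15) into the definition of $\xi_j$ gives

$$\xi_j=d_j+\sum_lA_{jl}o_l+O^*(\gamma X)\qquad(j\ge1).\tag{16}$$

The same substitution gives $\xi_0=O^*(X^\alpha)+O^*(\gamma X)$. Thus $X\le O^*(X^\alpha)+O^*(\gamma X)$. For small $\gamma$, this forces $X=O^*(1)$ because $\alpha<1$.

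The error in (16) is therefore $O^*(\gamma)$, which is at most $\kappa$ for a sufficiently small inverse-polynomial $\gamma$. So $(\xi_j,o_j)_{j\ge1}$ is a $\kappa$-solution. It can be computed from $\mathbf z$ to the precision needed in Lemma 8, which completes the proof. ∎

## 7 Concluding Remarks

Under the softmax rule, convexity of the policy domain restores the pure equilibria that three-party election games can lack. The cost of finding one depends on the shape of the domain. On the Euclidean ball, the problem reduces to two parameters and can be solved in nearly linear time. On $\ell_p$ balls with $p>2$, it is as hard as finding a Brouwer fixed point. We have not optimized the polylogarithmic factor in Theorem 2, and its exponent is large.

Three questions remain open.

**Other policy domains.** Our results do not determine the complexity for $1\le p<2$. The amplification used in Sect. 6 is absent when $1<p<2$, and so is the symmetry used in Lemma 3.

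**Other winning probabilities.** Our theorems concern the softmax rule. Under a probit rule, a party's policy also affects which rival wins when the party loses, so identity (2) fails.

**Decentralized dynamics.** `PR-PSNE` is centralized. It would be useful to know whether Lemma 3 can explain when gradient dynamics converge with many parties.
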